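# Empirical processes in balanced rejective sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove functional central limit theorems for the Horvitz–Thompson empirical process when Poisson samples are rejected both for having the wrong size and for being unbalanced on auxiliary variables. The inclusion probabilities are prescribed and bounded away from zero. The index set is any Donsker class with a square integrable envelope, and the results hold for almost every iid population. When imbalance is penalized by a positive semidefinite matrix that has bounded norm, has small rows and keeps diffuse vectors diffuse, the process is asymptotically Gaussian with its own covariance. The number of balancing variables may then be proportional to the population size N, as happens with overlapping local cells. A zero penalty gives the theorem of Bertail, Chautru and Clémençon. We also treat a hard threshold κq, with 0 < κ < 1 fixed, on the Mahalanobis imbalance of q → ∞ variables. If the leverages vanish and the inclusion probabilities also stay away from one, the maximum entropy design exists and the Gaussian approximation has an explicit covariance. The resulting range q = o(N) is optimal for this formula.

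**Keywords:** balanced sampling; conditional Poisson scheme; Donsker class; functional central limit theorem; maximum entropy

## 1 Introduction

This article studies the Horvitz–Thompson empirical process under Poisson sampling conditioned on many constraints. Rejective sampling imposes a single one, the sample size. A survey frame usually contains much more information, and one would like the sample to reproduce the known totals of many variables, or the sizes of many small domains. Deville and Tillé (2005) derived variance approximations for such balanced designs by postulating a Gaussian behavior of the underlying Poisson scheme.

Building on Hájek (1964), Bertail, Chautru and Clémençon (2017) proved a functional central limit theorem (FCLT) for rejective sampling under a uniform entropy condition. They suggested examining other conditional Poisson schemes. Pasquazzi (2019) relaxed their assumptions on the inclusion probabilities. Han and Wellner (2021) considered general designs and Donsker classes. Their conditions were later found insufficient, and were repaired by a subgaussian assumption (Comment, 2026) or by a bound on conditional dependence (Han, 2026). The Han–Wellner theorem and its correction assume finite-dimensional convergence, which is a main difficulty for balanced designs.

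Rejection based on a Mahalanobis distance was studied by Fuller (2009) and, in experiments, by Morgan and Rubin (2012) and Li, Ding and Rubin (2018), with a fixed number q of variables. Wang and Li (2022) let q grow, for a scalar estimator and equal probabilities. Their acceptance probability must dominate a Berry–Esseen error, which confines a nontrivial variance reduction to q = O(log N).

We extend the FCLT of Bertail et al. in two steps. We keep their lower bound on the inclusion probabilities and allow any Donsker class with a square integrable envelope.

* Theorem 4.1 covers quadratic penalties on imbalance, under Assumption 2.2 on the penalty matrix. It allows **a number of local balancing variables proportional to N**, combined with global variables of vanishing leverage.
* Theorem 4.2 covers the hard threshold κq on the Mahalanobis imbalance, with **q → ∞ at any rate compatible with vanishing leverages**. The inclusion probabilities are unequal, exactly prescribed and bounded away from 0 and 1.

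Neither negative dependence nor closeness to the rejective design is assumed.

The penalized designs are Ising models with fixed magnetization. Scalar limit theorems for Ising models are known for weak summable interactions (Künsch, 1982) and for mean-field interactions (Deb and Mukherjee, 2023). Our argument handles both kinds together, and borrows several ideas. Lorentzian polynomials were applied to an Ising model for vector balancing by Guo, Spielman and Zhang (2026), and Lemma A.1 is of the same kind. The Gaussian linearization of the interaction follows Bauerschmidt and Bodineau (2019) and Bauerschmidt and Dagallier (2024). Differentiating a Langevin flow to study covariances is in the spirit of Helffer and Sjöstrand (1994) and Naddaf and Spencer (1997). Lemma 4.1 uses Stein's generator method, and Mikulincer and Sohn (2025) proved a related estimate in rank one. The hard threshold is reached by exponential tilting and a local limit theorem, as in Bahadur and Rao (1960).

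Section 2 describes the designs and the assumptions, and Section 3 the processes. The results are stated in Section 4 and discussed in Section 5. Proofs are in the Appendix.

## 2 Background and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the basis vectors and $\mathbf 1$ for the vector of ones. Dependence on N is usually omitted.

### 2.1 Balanced survey schemes

Let $\pi\in(0,1)^N$ have an integer sum $n$. Units selected with certainty play no role and can be removed. A design is a law on $\Omega=\{\epsilon\in\{0,1\}^N:\sum_i\epsilon_i=n\}$, and it has inclusion probabilities $\pi$ if $\mathbb E\epsilon=\pi$. Put
$$x=\epsilon-\pi,\quad v_i=\pi_i(1-\pi_i),\quad d=\sum_iv_i,\quad V=\operatorname{diag}(v),\quad \Gamma=V-vv^\top/d .$$

**Assumption 2.1.** There is $\pi_\star>0$ such that $\pi_i\ge\pi_\star$ for all $i$ and all large N.

#### 2.1.1 Penalized rejective sampling

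Let $J$ be a positive semidefinite $N\times N$ matrix and $H(\epsilon)=\frac12x^\top Jx$. The *penalized rejective design* maximizes entropy minus $\mathbb EH$ among designs with inclusion probabilities $\pi$. Since $\pi$ is in the relative interior of the convex hull of $\Omega$, it exists, is unique, and has the form
$$\mu_\theta(\epsilon)\propto\exp\{\theta\cdot\epsilon-H(\epsilon)\},\qquad\epsilon\in\Omega. \tag{1}$$
It is thus a Poisson scheme in which a sample is kept if its size is $n$ and $H$ is below an independent standard exponential variable. The choice $J=0$ is rejective sampling.

Call a sequence $a_N\in\mathbb R^N$ *diffuse* if $\|a_N\|$ is bounded and $\|a_N\|_\infty\to0$. Call a sequence of matrices *regular* if it is bounded in norm and maps diffuse sequences to diffuse sequences.

**Assumption 2.2.** The sequence $(J_N)$ is regular and, for large N,
$$\max_i\Big(J_{ii}+\sum_{j\ne i}J_{ij}^2\Big)\le1. \tag{2}$$

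**Example 2.1 – Global variables.** Given $u_i\in\mathbb R^q$, let $z_i$ be $u_i/\pi_i$ minus a constant vector chosen so that $\sum_iv_iz_i=0$. Assuming invertibility, set
$$A_{ij}=z_i^\top\Big(\sum_lv_lz_lz_l^\top\Big)^{-1}z_j,\qquad Q=x^\top Ax .$$
Then $Q$ is the squared Mahalanobis distance between $\sum_iu_i$ and its Horvitz–Thompson estimate. We have $Av=0$, $AVA=A$, $\operatorname{tr}(AV)=q$ and $\|A\|\le1/\min_iv_i$. We call the $A_{ii}$ leverages. Since $|(Aa)_i|\le(\|A\|A_{ii})^{1/2}\|a\|$, the matrix $J=\beta A$ satisfies Assumption 2.2 whenever $\beta\ge0$ and $\|A\|$ are bounded and $\max_iA_{ii}\to0$.

**Example 2.2 – Overlapping local cells.** Let $B_1,\dots,B_q$ be sets of at least $\ell$ units, each unit belonging to at most $r$ of them. They may be the classes of $r$ crossed stratifications, or spatial neighborhoods. Take
$$x^\top Jx=\beta\sum_{k=1}^q\frac1{\#B_k}\Big(\sum_{i\in B_k}\frac{\epsilon_i}{\pi_i}-\#B_k\Big)^2 .$$
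With $L=\beta r/\pi_\star^2$, the entries of $J$ lie in $[0,L/\ell]$ and its row sums are at most $L$. For fixed $\beta$ and $r$, Assumption 2.2 therefore holds as soon as $\ell>L+L^2$. Here $\ell$ is a constant and $q$ can be about $rN/\ell$. The assumption still holds after adding a penalty from Example 2.1.

#### 2.1.2 Rejection at a hard threshold

In the setting of Example 2.1, fix $\kappa\in(0,1)$ and let $\mathcal B=\{\epsilon\in\Omega:Q\le\kappa q\}$. The *balanced rejective design* maximizes entropy among designs supported by $\mathcal B$ with inclusion probabilities $\pi$. Its existence is part of Theorem 4.2.

**Assumption 2.3.** For large N, $\pi_\star\le\pi_i\le1-\pi_\star$ for all $i$, with $\pi_\star>0$. Moreover $q\to\infty$ and $\max_iA_{ii}\to0$.

This implies $q=o(N)$, and permits any such rate when the leverages are comparable to one another.

### 2.2 Superpopulation and classes of functions

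The pairs $(X_i,W_i)$ of study and auxiliary variables are iid, and $P$ is the law of $X_1$. The quantities $\pi$, $J$ and $z_i$ may depend on the population. The assumptions above are then required almost surely.

**Assumption 2.4.** The class $\mathcal F$ is $P$-Donsker and has a measurable envelope $F$ with $PF^2<\infty$.

Under the usual measurability conventions, this follows from the envelope and uniform entropy conditions of Bertail et al. (van der Vaart and Wellner, 1996, Theorem 2.5.2).

## 3 Empirical process in balanced sampling

Let $a(f)=N^{-1/2}(f(X_i)/\pi_i)_{i\le N}$. The Horvitz–Thompson empirical process is
$$\mathbb G_Nf=\frac1{\sqrt N}\sum_{i=1}^N\Big(\frac{\epsilon_i}{\pi_i}-1\Big)f(X_i)=a(f)\cdot x,\qquad f\in\mathcal F .$$
For a covariance matrix $\Sigma$, let $\mathbb Z_N^\Sigma$ be the Gaussian process obtained by replacing $x$ with an $\mathcal N(0,\Sigma)$ vector. We denote by $d_{BL}$ the bounded Lipschitz distance between laws on $\ell^\infty(\mathcal F)$, conditionally on the population. Both processes are then linear images of finite-dimensional vectors, so they are measurable.

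## 4 Asymptotic results

### 4.1 The penalized scheme

Let $C_N$ be the covariance matrix of $\epsilon$ under the penalized rejective design.

**Lemma 4.1 – Covariance approximation.** *Under (2),*
$$\big\|C_N-\Gamma(I+J\Gamma)^{-1}\big\|\le c\,\eta,\qquad\eta=\big(\max_iJ_{ii}+1/N\big)^{1/2},$$
*where $c$ depends only on upper bounds for $\|J\|$ and $N/d$.*

The main theorem does not require $\eta\to0$.

**Theorem 4.1 – FCLT for penalized rejective sampling.** *Suppose that Assumptions 2.1, 2.2 and 2.4 hold. For almost every population, $\mathbb G_N$ is asymptotically tight and*
$$d_{BL}\big(\mathbb G_N,\mathbb Z_N^{C_N}\big)\longrightarrow0 .$$
*If, for each $f,g\in\mathcal F$, $a(f)^\top C_Na(g)$ converges almost surely to a constant $\Sigma(f,g)$, then for almost every population $\mathbb G_N$ converges weakly in $\ell^\infty(\mathcal F)$ to a centered Gaussian process with covariance $\Sigma$ and uniformly $L_2(P)$-continuous paths.*

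### 4.2 The case of a hard threshold

**Theorem 4.2 – FCLT for balanced rejective sampling.** *Fix $\kappa\in(0,1)$ and suppose that Assumptions 2.3 and 2.4 hold. Almost surely, for large N, the balanced rejective design exists, is unique, and is a Poisson scheme conditioned on $\mathcal B$. Under this design, the conclusions of Theorem 4.1 hold with $C_N$ replaced by*
$$\Sigma_N=\kappa\,\Gamma+(1-\kappa)(\Gamma-VAV).$$

Here $\Gamma$ is Hájek's approximation for rejective sampling, and $\Gamma-VAV$ is the basic Deville–Tillé approximation for exact balance.

**Corollary 4.1 – Limit covariance.** *Suppose that $N^{-1}\sum_i|\pi_i-p(W_i)|\to0$ almost surely, where $p=p(W)\in[\pi_\star,1]$ and $\mathbb E\,p(1-p)>0$. Define*
$$\Sigma^R(f,g)=\mathbb E\big[(p^{-1}-1)f(X)g(X)\big]-\frac{\mathbb E[(1-p)f(X)]\,\mathbb E[(1-p)g(X)]}{\mathbb E[p(1-p)]},$$
$$\Sigma^0(f,g)=\mathbb E\big[(p^{-1}-1)\operatorname{Cov}(f(X),g(X)\mid W)\big].$$

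*(i) Under the assumptions of Theorem 4.1 with $J=0$, the limit exists and has covariance $\Sigma^R$.*

*(ii) Under those of Theorem 4.2, let $\pi$ and the $z_i$ be measurable functions of $W_1,\dots,W_N$. Assume that, for each bounded measurable $\psi$,*
$$\min_{c\in\mathbb R,\ b\in\mathbb R^q}\ \frac1N\sum_i\big(\psi(W_i)-c-b\cdot z_i\big)^2\to0\quad\text{almost surely.}$$
*Then the limit exists and has covariance $\kappa\Sigma^R+(1-\kappa)\Sigma^0$.*

Part (i) is the rejective FCLT of Bertail et al. In part (ii), $\Sigma^0$ is the asymptotic form of the lower bound of Godambe and Joshi (1965).

### 4.3 On the assumptions

In the following remarks N is even and $\pi_i=1/2$. By symmetry, $\theta=0$ in (1).

**Remark 4.1 – Regularity cannot be dropped.** Let $X=W$ be a random sign, $u_i=(X_i-\bar X)/\sqrt N$ and $J=(e_1+u)(e_1+u)^\top/4$. The norm of $J$ is bounded and (2) holds for large N. Under simple random sampling, $(x_1,u\cdot x)$ converges to an independent pair, uniform on $\{\pm1/2\}$ and $\mathcal N(0,1/4)$ respectively. The design reweights this pair by $\exp\{-(x_1+u\cdot x)^2/8\}$. For $f(t)=t$, the limit of $\mathbb G_Nf=2u\cdot x$ is thus a mixture of two normal laws with distinct means.

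**Remark 4.2 – The constant in (2) cannot be replaced by 9.** Let $X=W$ be uniform on $[0,1]$. Let $u_i=\pm N^{-1/2}$ according as $X_i$ is above or below the population median, and take $J=8(I-uu^\top)$, which is regular. The design is proportional to $e^{4(u\cdot x)^2}$. The sample aligned with $u$ has weight $e^N$, whereas those with $|u\cdot x|\le\sqrt N/4$ have total weight at most $2^Ne^{N/4}=o(e^N)$. The supremum of $|\mathbb G_N|$ over half-lines therefore diverges.

**Remark 4.3 – The range $q=o(N)$ in Theorem 4.2 is optimal.** Let $X$ be standard normal and independent of $W$, and $f(t)=t$. Under any design based on the $W_i$, the variable $\mathbb G_Nf=N^{-1/2}\sum_i(2\epsilon_i-1)X_i$ is unconditionally standard normal. If $q/N\to\gamma>0$, however, $a(f)^\top\Sigma_Na(f)\to1-(1-\kappa)\gamma$ in probability. The conclusion of the theorem then fails.

## 5 Discussion

Gaussian fluctuations persist under a linear number of penalized constraints, although the classical variance formula need not. Given their parameters, both designs can be simulated without rejecting Poisson samples. The chain in Lemma A.1 has spectral gap at least $1/n$, and Section A.5 obtains the balanced design from a law of type (1) by an acceptance step of probability of order $q^{-1/2}$.

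Our results do not cover vanishing sampling fractions, exact balance, or hard thresholds with $q$ proportional to N. Dense Mahalanobis penalties of rank proportional to N need not be regular, in which case they also remain outside Theorem 4.1.

## Appendix: Technical details

The population is fixed until Section A.6. For a law $\mu$ on $\Omega$, write $\mu^a\propto e^{a\cdot\epsilon}\mu$ and $K_\mu(a)=\log\mathbb E_\mu e^{a\cdot x}$. Changing the center of $H$ only changes $\theta$ in (1). Hence every $\mu_\theta$ is the penalized design for $J$ and its own inclusion probabilities.

For $\Phi:\{0,1\}^N\to\mathbb C$, set $D_k\Phi=\Phi(\epsilon)-\Phi(\epsilon-e_k)$ if $\epsilon_k=1$, and $D_k\Phi=0$ otherwise. Put $\mathcal D(\Phi)=\mathbb E\sum_k|D_k\Phi|^2$.

### A.1 A Poincaré inequality

**Lemma A.1.** *Under (2), every $\mu_\theta$ satisfies $\operatorname{Var}\Phi\le\mathcal D(\Phi)$. Consequently $\operatorname{Cov}(\epsilon)\preceq I$, $\mathbb Ee^{a\cdot(\epsilon-\mathbb E\epsilon)}\le e^{\|a\|^2/2}$, and tilting by $a$ moves the mean by at most $\|a\|$.*

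*Proof.* We use the following result (Brändén and Huh, 2020, Theorems 2.25 and 2.30; Anari et al., 2019, Theorem 1.1). Let a law have full support on $\Omega$, and suppose that all derivatives of order $n-2$ of its generating polynomial are quadratic forms with at most one positive eigenvalue. Then the chain that deletes a uniformly chosen sampled unit and resamples given the remaining ones has spectral gap at least $1/n$. For $n=1$ this is trivial.

For $\mu_\theta$, the nonzero quadratic forms in question are, up to positive diagonal scaling, principal submatrices of $M=(e^{-J_{ij}}\mathbb I\{i\ne j\})$. The matrix $\mathbf{11}^\top-J-M$ has diagonal entries $1-J_{ii}$. Its other entries have modulus at most $J_{ij}^2$, because $|J_{ij}|\le1$. It is diagonally dominant by (2), so $M\preceq\mathbf{11}^\top$ and the result applies.

Let $\epsilon^-$ be the sample after deletion. The gap gives
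$$\operatorname{Var}\Phi\le n\,\mathbb E\operatorname{Var}(\Phi(\epsilon)\mid\epsilon^-)\le n\,\mathbb E|\Phi(\epsilon)-\Phi(\epsilon^-)|^2=\mathcal D(\Phi).$$
Linear functions give the covariance bound. The last two claims follow by integrating it along $\theta+ta$. ∎

### A.2 Gaussian behavior of linear statistics

**Proposition A.2.** *Under Assumption 2.2, the penalized design $\mu$ satisfies $K_\mu(a)=\frac12a^\top C_Na+o(1)$ for every diffuse sequence $a$.*

*Proof.* Call a sequence of sets of matrices regular if every selection from it is regular. This property is preserved by sums, products, closed convex hulls and approximation in norm uniformly in N.

Fix $c\ge\max(1,\sup_N\|J\|)$ and an integer $k_0\ge2c$. For $0\le k\le k_0$, let
$$\Psi_k(\theta)=\log\sum_{\epsilon\in\Omega}\exp\Big\{\theta\cdot\epsilon-\frac k{2k_0}\epsilon^\top J\epsilon\Big\},\qquad S_k=\nabla^2\Psi_k .$$
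Lemma A.1 gives $0\preceq S_k\preceq I$. We prove by induction on $k$:

$(P_k)$ The sets $\{S_k(\theta):\theta\in\mathbb R^N\}$ are regular, and $\sup_\theta\|S_k(\theta+a)-S_k(\theta)\|\to0$ for diffuse $a$.

The proposition follows from $(P_{k_0})$ by Taylor's formula.

*The case $k=0$.* An elementary symmetric polynomial does not vanish when its variables lie in an open half-plane bounded by a line through the origin (Choe et al., 2004). Hence $\partial_i\Psi_0$ is holomorphic on $\{\|\operatorname{Im}\theta\|_\infty<1/4\}$. If the variable $e^{\theta_i}$ is multiplied by $\zeta$ with $|\zeta-1|<1$, all the variables still lie in such a half-plane. Thus $1+(\zeta-1)\partial_i\Psi_0\ne0$ for all these $\zeta$, which forces $|\partial_i\Psi_0|\le1$. For real $\theta$, Cauchy's inequalities give
$$|\partial_b\partial_i\Psi_0|\le4\|b\|_\infty,\qquad|\partial_a\partial_b\partial_i\Psi_0|\le64\|a\|_\infty\|b\|_\infty .$$
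The symmetric matrices $S_0$ and $\partial_aS_0$ therefore have absolute row sums at most $4$ and $64\|a\|_\infty$. This proves $(P_0)$.

*From $k$ to $k+1$.* Let $B=(cI-J)/k_0$, so that $0\preceq B\preceq I/2$. Since $\|\epsilon\|^2=n$ on $\Omega$, the function $e^{\Psi_{k+1}(\theta)}$ is a constant multiple of $\mathbb Ee^{\Psi_k(\theta+B^{1/2}g)}$, with $g$ standard normal. Hence
$$\nabla\Psi_{k+1}(\theta)=\int\nabla\Psi_k(\theta+B^{1/2}\xi)\,\rho_\theta(d\xi),\qquad\rho_\theta\propto e^{-\|\xi\|^2/2+\Psi_k(\theta+B^{1/2}\xi)} .$$
The potential of $\rho_\theta$ has Hessian between $I/2$ and $I$. Its Langevin diffusion $\xi_t$, started at $0$, thus converges in law to $\rho_\theta$. Drive it by the same Brownian motion for all $\theta$. Then $\phi_t=\theta+B^{1/2}\xi_t$ satisfies
$$\phi_t=\theta+\int_0^te^{s-t}B\nabla\Psi_k(\phi_s)\,ds+(\text{a noise term not depending on }\theta),$$
and its Jacobian in $\theta$ solves
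$$T_t=I+\int_0^te^{s-t}BS_k(\phi_s)T_s\,ds. \tag{3}$$
The $j$-th term of the Picard series of (3) integrates a product of $j$ matrices $BS_k(\cdot)$ against a subprobability measure. Its norm is at most $2^{-j}$. Therefore $\|T_t\|\le2$ and, by $(P_k)$, the set of all $T_t$, over all $t$, $\theta$ and Brownian paths, is regular.

The map $\theta\mapsto\mathbb E\nabla\Psi_k(\phi_t)$ has Jacobian $G_t(\theta)=\mathbb E[S_k(\phi_t)T_t]$, and these matrices also form a regular set. Let $\delta(a)$ be the supremum, over $t$, $\theta$ and paths, of $\|S_k(\phi_t(\theta+a))-S_k(\phi_t(\theta))\|$. Subtracting two copies of (3) gives $\|T_t(\theta+a)-T_t(\theta)\|\le2\delta(a)$. Consequently
$$\|G_t(\theta+a)-G_t(\theta)\|\le4\delta(a). \tag{4}$$
For fixed N, $S_k$ is Lipschitz, so (4) shows that the $G_t$ are Lipschitz uniformly in $t$. Since $\mathbb E\nabla\Psi_k(\phi_t)\to\nabla\Psi_{k+1}$ pointwise, we get $G_t\to S_{k+1}$. Thus the matrices $S_{k+1}(\theta)$ form a regular set and satisfy (4).

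Finally, if $a$ is diffuse, so is $\phi_t(\theta+a)-\phi_t(\theta)=\int_0^1T_t(\theta+ua)a\,du$, for any selection of $t$, $\theta$ and path. Hence $\delta(a)\to0$ by $(P_k)$, and $(P_{k+1})$ follows. ∎

### A.3 An exchange dynamics

Assume (2), $\|J\|\lesssim1$ and $d\gtrsim N$. We work under a law $\mu_\theta$ for which $m=\mathbb Ex$ satisfies $\|m\|\le d/(2\sqrt N)$. The symbol $O_r(t)$ denotes a variable with $L_r$ norm $\lesssim t$.

Choose $p_i\in(0,1)$ with $\log\{p_i/(1-p_i)\}-\theta_i$ constant in $i$ and $\sum_ip_i=n$. Define
$$\alpha_i=\epsilon_i(1-p_i),\quad\alpha_i'=(1-\epsilon_i)p_i,\quad y=Jx,\quad Y_i=|y_i|+J_{ii},\quad\bar Y=\frac1N\sum_iY_i .$$
Then $\alpha-\alpha'=\epsilon-p$, and $T:=\sum_i\alpha_i=\sum_i\alpha'_i$ on $\Omega$. Replacing unit $i$ by unit $j$ changes $H$ by
$$\Delta_{ij}=y_j-y_i+\delta_{ij},\qquad\delta_{ij}=\tfrac12(J_{ii}+J_{jj})-J_{ij}\in[0,J_{ii}+J_{jj}],$$
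so $|\Delta_{ij}|\le Y_i+Y_j$. By Lemma A.1 and $(J^2)_{ii}\le\|J\|J_{ii}$,
$$Y_i\le|(Jm)_i|+O_4(J_{ii}^{1/2}). \tag{5}$$

Let $\chi(t)=2/(1+e^t)$, and let $\mathcal L$ be the generator performing this replacement at rate $r_{ij}=d^{-1}\alpha_i\alpha_j'\chi(\Delta_{ij})$. It is reversible for $\mu_\theta$ because $\chi(t)=e^{-t}\chi(-t)$. Write $\mathcal E(\Phi,\Phi')=-\mathbb E[\Phi\,\mathcal L\Phi']$. Splitting each exchange at $\epsilon-e_i$, and using reversibility and $\sum_jr_{ij}\lesssim1$, gives
$$\mathcal E(\Phi,\bar\Phi)\lesssim\mathcal D(\Phi). \tag{6}$$

We have $\mathcal L\epsilon_k=-(T/d)(\epsilon_k-p_k)+O(Y_k+\bar Y)$, and this has mean zero. Moreover $\operatorname{Var}T\le N$ and
$$2\mathbb ET\ge\sum_i\min(\mathbb E\epsilon_i,1-\mathbb E\epsilon_i)\ge d-\sqrt N\|m\|\ge d/2 .$$
It follows that
$$|\pi_k+m_k-p_k|\lesssim\mathbb EY_k+\mathbb E\bar Y+N^{-1/2}. \tag{7}$$

Consider now $\Phi=d^{-1}\sum_{i,j}\alpha_i\alpha'_jg_{ij}(\Delta_{ij})$ on $\{0,1\}^N$, with smooth $g_{ij}$. To delete a sampled unit $k$, first replace $y$ by $y-Je_k$ and apply Taylor's formula, then update $\alpha_k$ and $\alpha_k'$. This yields
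$$\begin{aligned}D_k\Phi={}&(J\xi)_k+O\Big(\frac1N\sum_{i,j}\|g_{ij}''\|_\infty(J_{ik}^2+J_{jk}^2)\Big)\\&+\frac1d\sum_{j\ne k}\big\{(1-p_k)\alpha_j'g_{kj}(\tilde\Delta_{kj})-p_k\alpha_jg_{jk}(\tilde\Delta_{jk})\big\}.\end{aligned} \tag{8}$$
Here $\tilde\Delta_{kj}$ and $\tilde\Delta_{jk}$ are evaluated at $\epsilon-e_k$ and are $O(Y_j+Y_k)$, and
$$\xi_l=\frac1d\sum_j\big\{\alpha_l'\alpha_jg_{jl}'(\Delta_{jl})-\alpha_l\alpha_j'g_{lj}'(\Delta_{lj})\big\}.$$

### A.4 Proof of Lemma 4.1

We also prove that, under the penalized design, for all $a\in\mathbb R^N$ and $s\in\mathbb R$,
$$|\operatorname{Cov}(a\cdot x,e^{\mathrm isH})|\lesssim\|a\|\big\{\eta+|s|+(|s|+s^2)\,\eta\sqrt{\operatorname{tr}J}\big\}. \tag{9}$$

*Preliminary estimates.* Here $m=0$. By (5) and (7), $Y_i=O_4(\eta)$ and $\|p-\pi\|_\infty\lesssim\eta$. Thus $\mathbb E\alpha_i$ and $\mathbb E\alpha_i'$ both equal $v_i+O(\eta)$. By Lemma A.1, for any $b$, both $\alpha\cdot b$ and $\alpha'\cdot b$ equal $v\cdot b+O_2(\eta\sqrt N\|b\|)$. In particular $T=d+O_2(\eta N)$.

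Given $a$, put $\tilde b=(I+J\Gamma)^{-1}a$ and $b=\tilde b-(v\cdot\tilde b/d)\mathbf 1$. The identity
$$(I+J\Gamma)^{-1}=I-J^{1/2}(I+J^{1/2}\Gamma J^{1/2})^{-1}J^{1/2}\Gamma$$
gives $\|b\|\lesssim\|a\|$. Also $v\cdot b=0$, $Vb=\Gamma\tilde b$, and $(b+JVb)\cdot x=a\cdot x$ on $\Omega$. With $\bar b_k=|b_k|+\|b\|/\sqrt N$, the preceding estimates imply
$$\frac1d\sum_j\alpha_j(b_k-b_j)\{1+O(Y_j+Y_k)\}=b_k+O_2(\eta\bar b_k), \tag{10}$$
and likewise with $\alpha'$.

Finally, let $\omega_l=\{\frac12(\alpha_l+\alpha_l')-v_l\}b_l$. This is $(\frac12-p_l)b_lx_l$ plus a constant of order $\eta|b_l|$. Since $\operatorname{Cov}(x)\preceq I$,
$$\mathbb E\,\omega^\top J\omega\lesssim\sum_lJ_{ll}b_l^2+\eta^2\|b\|^2\lesssim\eta^2\|a\|^2. \tag{11}$$

*An approximate Poisson equation.* Apply (8) to $\Phi=-\mathcal L(b\cdot x)$, that is, to $g_{ij}=(b_i-b_j)\chi$. We have $\chi(0)=1$, $\chi'(0)=-1/2$, and $\chi',\chi''$ are bounded. By (10), the second line of (8) is $b_k+O_2(\eta\bar b_k)$, and $\xi_l=v_lb_l+\omega_l+O_2(\eta\bar b_l)$. The Taylor remainder is $O(\sum_iJ_{ik}^2\bar b_i)$. As a vector in $k$ it has norm $\lesssim\eta^2\|a\|$, because the symmetric matrix $(J_{ik}^2)$ has row sums $\lesssim\eta^2$.

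Together with (11), this gives $\mathcal D(\Phi-(b+JVb)\cdot x)\lesssim\eta^2\|a\|^2$. Both functions are centered, so Lemma A.1 yields
$$a\cdot x=-\mathcal L(b\cdot x)+O_2(\eta\|a\|). \tag{12}$$

*Conclusion.* For every vector $u$, we have $\frac12\sum_{i,j}r_{ij}(b_j-b_i)(u_j-u_i)=\zeta\cdot u$, where by (10)
$$\zeta_l=\tfrac12\sum_j(r_{jl}+r_{lj})(b_l-b_j)=v_lb_l+\omega_l+O_2(\eta\bar b_l).$$
Multiplying (12) by $u\cdot x$, for deterministic $u$, and taking expectations gives $u^\top C_Na=u^\top Vb+O(\eta\|a\|\|u\|)$. This is Lemma 4.1.

Next take $u=y$. We have $Vb\cdot y=O_2(\|a\|)$ and $\mathbb E\|y\|^2\lesssim\mathbb Ex^\top Jx\le\operatorname{tr}J$. Since $|\omega\cdot y|^2\le(\omega^\top J\omega)(x^\top Jx)$, (11) gives
$$\mathbb E|\zeta\cdot y|\lesssim\|a\|(1+\eta\sqrt{\operatorname{tr}J}).$$
Moreover
$$\mathbb E\sum_{i,j}r_{ij}|b_j-b_i|(\delta_{ij}+\Delta_{ij}^2)\lesssim\sum_l\bar b_lJ_{ll}\lesssim\eta\|a\|\sqrt{\operatorname{tr}J}.$$
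By (12), the covariance in (9) equals
$$\tfrac12\mathbb E\Big[e^{\mathrm isH}\sum_{i,j}r_{ij}(b_j-b_i)(e^{\mathrm is\Delta_{ij}}-1)\Big]+O(\eta\|a\|).$$
Writing $e^{\mathrm is\Delta}-1=\mathrm is\Delta+O(s^2\Delta^2)$ proves (9). ∎

### A.5 From the penalty to the threshold

**Proposition A.3.** *Under Assumption 2.3, the balanced rejective design $R$ exists for large N, is unique, and is a Poisson scheme conditioned on $\mathcal B$. It satisfies $K_R(a)\le c+6\|a\|^2$ for all $a$, with $c$ independent of N, and $K_R(a)=\frac12a^\top\Sigma_Na+o(1)$ for diffuse $a$.*

*Proof.* **Step 1: choice of the penalty.** Let $J=\beta A$ with $0\le\beta\le2/\kappa$. Then $\eta\to0$, $\operatorname{tr}A\asymp q$, and
$$\Gamma(I+J\Gamma)^{-1}=\Gamma-\tfrac\beta{1+\beta}VAV .$$
Lemma 4.1 gives $\mathbb EQ=q/(1+\beta)+o(q)$ under the penalized design, uniformly in $\beta$. That design depends continuously on $\beta$, by the implicit function theorem for $\theta\in\mathbf 1^\perp$. We can therefore choose $\beta=\beta_N\to1/\kappa-1$ such that $\mathbb EQ=\kappa q$.

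Call the resulting design $\mu$. Then $\|C_N-\Sigma_N\|\to0$ and $H_0:=\mathbb E_\mu H\asymp q$. Since $|D_kH|\le Y_k$, we also have $\operatorname{Var}_\mu H\lesssim q$. Put $U=(H-H_0)/\sqrt q$.

**Step 2: decay of characteristic functions.** We claim that, for each fixed $s_0\ge1$ and large N,
$$|\mathbb E_{\mu^a}e^{\mathrm isH}|\le\frac{c(s_0)}{s^2q}\qquad\text{if }0<|s|\le s_0\text{ and }\|a\|^2\le\tfrac14\log q. \tag{13}$$
Work under $\mu^a$, for which $\|m\|^2\le\log q$. The Cauchy–Schwarz and Chebyshev inequalities give $\mu^a(H<H_0/2)\lesssim e^{\|a\|^2}q^{-1/2}\to0$, so $\mathbb EH\gtrsim q$. From (5), (7) and $\sum_lJ_{ll}^2=o(q)$ we obtain, for each fixed $t>0$,
$$\mathbb E\sum_lY_l^2\lesssim q,\qquad\|p-\pi\|^2\lesssim q,\qquad\mathbb E\sum_lY_l^2\,\mathbb I\{Y_l>t\}=o(q). \tag{14}$$
Let $\Lambda=\sum_{i,j}r_{ij}(1-e^{\mathrm is\Delta_{ij}})$, so that $-\mathcal Le^{\mathrm isH}=\Lambda e^{\mathrm isH}$. Its mean is
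$$\lambda=\mathcal E(e^{\mathrm isH},e^{-\mathrm isH})=\mathbb E\sum_{i,j}r_{ij}(1-\cos s\Delta_{ij}).$$

*Lower bound on $\lambda$.* For $|t|\le1/s_0$ we have $\chi(t)(1-\cos st)\ge s^2t^2/6$. Using (14) and $\Delta_{ij}^2\ge\frac12(y_i-y_j)^2-\delta_{ij}^2$,
$$\lambda\ge\frac{s^2}{12d}\,\mathbb E\sum_{i,j}\alpha_i\alpha_j'(y_i-y_j)^2-s^2o(q).$$
Let $G=\{l:|p_l-\pi_l|\le\pi_\star/2\}$. Its complement has $O(q)$ elements, so $\mathbb E\sum_{l\notin G}y_l^2=o(q)$ by (5). The sampled and unsampled parts of $G$ both have $\gtrsim N$ elements, and $\alpha_i\alpha_j'\ge\pi_\star^2/4$ between them. The Laplacian of a complete bipartite graph has spectral gap at least the size of its smaller side. Hence
$$\frac1d\sum_{i,j}\alpha_i\alpha_j'(y_i-y_j)^2\gtrsim\min_c\sum_{l\in G}v_l(y_l-c)^2\ge\sum_lv_ly_l^2-2\sum_{l\notin G}v_ly_l^2 .$$
The last inequality uses $v\cdot y=0$, Cauchy–Schwarz and $\sum_{l\notin G}v_l\le\sum_{l\in G}v_l$. Since $\sum_lv_ly_l^2=2\beta H$, we conclude that $\lambda\gtrsim s^2q$.

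*Upper bound on $\mathcal D(\Lambda)$.* Apply (8) with $g(t)=\chi(t)(1-e^{\mathrm ist})$. Here $|g(t)|\le2|st|$, $g'(0)=-\mathrm is$ and $\|g''\|_\infty\lesssim|s|$. The remainder and the second line of (8) are $O(|s|(Y_k+\bar Y))$, and
$$\xi_l=\mathrm is(T/d)(\epsilon_l-p_l)+O(|s|(Y_l+\bar Y)).$$
As $J(\epsilon-p)=y+J(\pi-p)$, (14) gives $\mathcal D(\Lambda)\lesssim s^2q\lesssim\lambda$.

*Two integrations by parts.* Put $\Lambda_0=\Lambda-\lambda$. The identities $\mathbb E[\Lambda e^{\mathrm isH}]=0$ and $\mathbb E[\Lambda_0\Lambda e^{\mathrm isH}]=\mathcal E(\Lambda_0,e^{\mathrm isH})$ combine into
$$\lambda^2\,\mathbb Ee^{\mathrm isH}=\mathbb E[\Lambda_0^2e^{\mathrm isH}]-\mathcal E(\Lambda_0,e^{\mathrm isH}).$$
By Lemma A.1 and (6), the right side has modulus $\lesssim\mathcal D(\Lambda)+\sqrt{\lambda\mathcal D(\Lambda)}\lesssim\lambda$. This proves (13).

**Step 3: a local limit theorem.** Let $w(t)=e^t\,\mathbb I\{t\le0\}$ and $Z(a)=\sqrt q\,\mathbb E_{\mu^a}w(H-H_0)$. Esseen's inequality bounds the probability that $H$ falls in any unit interval by a constant times $\int_{-1}^1|\mathbb Ee^{\mathrm isH}|\,ds$. In the range of (13) this is $\lesssim q^{-1/2}$, so $Z(a)\lesssim1$. Outside that range, $Z(a)\le\sqrt q\le e^{2\|a\|^2}$. Thus
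$$Z(a)\lesssim e^{2\|a\|^2}\quad\text{for all }a. \tag{15}$$
We next show that
$$\liminf Z(0)>0\qquad\text{and}\qquad Z(a)/Z(0)\to1\ \text{ whenever }\|a\|\text{ is bounded}. \tag{16}$$
It suffices to argue along a subsequence on which $U$ converges in law under $\mu$. The limit $U_\infty$ is centered. By (13), its characteristic function is $O(\min(1,\tau^{-2}))$, so it has a continuous density $\varrho$.

Under $\mu^{ta}$ with $0\le t\le1$, recentering $H$ at the mean of $\epsilon$ changes it by a constant plus $O_2(1)$. Estimate (9), applied to this law, therefore gives, uniformly in $t$,
$$\frac d{dt}\mathbb E_{\mu^{ta}}e^{\mathrm i\tau U}=\operatorname{Cov}_{\mu^{ta}}(a\cdot x,e^{\mathrm i\tau U})\to0 .$$
Hence $U$ has the same limit under $\mu^a$.

Let $\psi(t)=\int e^{\mathrm ist}\check\psi(s)\,ds$ be integrable, with $\check\psi$ continuous and compactly supported. By (13) and dominated convergence,
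$$\sqrt q\,\mathbb E_{\mu^a}\psi(H-H_0)=\int\check\psi(\tau/\sqrt q)\,\mathbb E_{\mu^a}e^{\mathrm i\tau U}d\tau\to\varrho(0)\int\psi .$$
Convergence on these test functions implies vague convergence of $\sqrt q$ times the law of $H-H_0$ to $\varrho(0)$ times Lebesgue measure (Breiman, 1968, Theorem 10.7). The function $w$ is bounded and almost everywhere continuous, and the bound on unit intervals controls its tail. Therefore $Z(a)\to\varrho(0)$, and likewise $Z(0)\to\varrho(0)$.

It remains to prove $\varrho(0)>0$. Under $\mu$ we have $\sum_k(D_kH)^2\lesssim H+q$ and $\mathbb E\sum_k(D_kH)^4=o(q^2)$. Apply Lemma A.1 to $\psi(U)$, where $\psi$ is smooth with compactly supported derivative. In the limit,
$$\operatorname{Var}\psi(U_\infty)\lesssim\int\psi'^2\varrho .$$
Suppose $\varrho(0)=0$. Fourier inversion then gives $\varrho(t)\lesssim t\log(1/t)$ on $(0,1/2)$. Since $\int_0^\delta dt/(t\log(1/t))=\infty$, for every small $\delta>0$ there is such a $\psi$, rising from 0 to 1 within $(0,\delta)$, with $\int\psi'^2\varrho\le\delta$. Letting $\delta\to0$ shows that $\mathbb I\{U_\infty>0\}$ is almost surely constant. This is impossible for a centered variable with a density, and (16) follows.

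**Step 4: exact inclusion probabilities.** The law $\nu\propto w(H-H_0)\mu$ is proportional to $e^{\theta\cdot\epsilon}\mathbb I\{\epsilon\in\mathcal B\}$. Moreover $K_\nu(a)=K_\mu(a)+\log\{Z(a)/Z(0)\}$. By (15) and (16), $K_\nu(a)\le c+3\|a\|^2$ everywhere, and $K_\nu-K_\mu\to0$ uniformly on balls of fixed radius.

If $\|a\|\le\pi_\star/2$, the inclusion probabilities of $\mu^{ta}$, $0\le t\le1$, lie in $[\pi_\star/2,1-\pi_\star/2]$. Apply Lemma 4.1 to these laws, together with $\Gamma(I+J\Gamma)^{-1}\succeq\Gamma/(1+\|J\|)$ and $a^\top\Gamma a\ge\|a\|^2\min_iv_i$ for $a\perp\mathbf 1$. We get $K_\mu(a)\gtrsim\|a\|^2$ for such $a\perp\mathbf 1$.

The convex function $K_\nu$ vanishes at $0$ and is thus eventually positive on each small fixed sphere of $\mathbf 1^\perp$. It therefore has a minimizer $a^*$ on $\mathbf 1^\perp$, with $\|a^*\|\to0$. Its gradient there is $\mathbb E_{\nu^{a^*}}x$, which lies in $\mathbf 1^\perp$ and so is zero.

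Hence $R=\nu^{a^*}$ is a Poisson scheme conditioned on $\mathcal B$ with inclusion probabilities $\pi$. If $R'$ is another design on $\mathcal B$ with these inclusion probabilities, the entropy of $R$ exceeds that of $R'$ by the Kullback–Leibler divergence of $R'$ from $R$. So $R$ is the unique maximizer.

Finally, $K_R(a)=K_\nu(a+a^*)-K_\nu(a^*)$, which gives the global bound. Since $\|\nabla K_\mu(a)\|\le\|a\|$, it also gives $K_R(a)=K_\mu(a)+o(1)$ for bounded $a$. Proposition A.2 and Step 1 complete the proof. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

Write $\Sigma$ for $C_N$ or $\Sigma_N$. In both cases $\Sigma\preceq I$.

*Finite-dimensional laws.* Almost surely, $N^{-1}\sum_iF(X_i)^2$ is bounded and $\max_{i\le N}F(X_i)=o(\sqrt N)$. Then $a(f)$ is diffuse for every $f$ in the linear span of $\mathcal F$. Fix finitely many functions and a subsequence along which their covariances under $\mathbb Z_N^\Sigma$ converge. By Proposition A.2 or A.3, the Laplace transforms of the corresponding marginals of $\mathbb G_N$ and $\mathbb Z_N^\Sigma$ have the same Gaussian limit. The bounded Lipschitz distance between these marginals therefore tends to zero.

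*Equicontinuity.* We use subgaussianity of the design, the condition proposed in Comment (2026). By Lemma A.1 or Proposition A.3, $a\cdot x$ has subgaussian norm $\lesssim\|a\|$, uniformly in N. For any centered vector with this property, Talagrand's comparison theorem states that $\mathbb E\sup_{a\in\mathcal T}a\cdot x\lesssim\mathbb E\sup_{a\in\mathcal T}a\cdot g$, where $\mathcal T$ is any bounded set and $g$ is standard normal (Talagrand, 2021, Section 2.10).

Let $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_{L_2(P)}<\delta\}$. By the contraction principle and $\pi_i\ge\pi_\star$,
$$\mathbb E\sup_{\mathcal F_\delta}|\mathbb G_Nf|+\mathbb E\sup_{\mathcal F_\delta}|\mathbb Z_N^\Sigma f|\lesssim\mathbb E_g\sup_{\mathcal F_\delta}\Big|\frac1{\sqrt N}\sum_ig_i\{f(X_i)-Pf\}\Big|+\delta. \tag{17}$$
Under Assumption 2.4, the multiplier process on the right converges weakly to the $P$-Brownian bridge for almost every population (van der Vaart and Wellner, 1996, Theorem 2.9.7). The mean of a seminorm of a centered Gaussian vector is at most a universal constant times its median. Thus (17) tends to zero as $N\to\infty$ and then $\delta\to0$.

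The class $\mathcal F$ is totally bounded in $L_2(P)$, being Donsker with bounded means. Approximation on finite nets gives asymptotic tightness and $d_{BL}(\mathbb G_N,\mathbb Z_N^\Sigma)\to0$. If the covariances converge almost surely for each pair, they do so simultaneously on a countable dense subset of $\mathcal F$. Weak convergence then follows from (17). ∎

### A.7 Proof of Corollary 4.1

All the matrices involved have norm at most one. By truncation, polarization and the strong law, it suffices to treat $f=g$ bounded, and we may replace $\pi_i$ by $p(W_i)$ in $a(f)$. The strong law gives $a(f)^\top\Gamma a(f)\to\Sigma^R(f,f)$. With Lemma 4.1, this proves (i).

For (ii), $a^\top(\Gamma-VAV)a$ is the squared distance, in the norm defined by $V$, from $a$ to the space $\{(c+b\cdot z_i)_i\}$ of dimension $q+1$. Write $f(X_i)/p(W_i)=\psi(W_i)+\varepsilon_i$ with $\mathbb E(\varepsilon_i\mid W_i)=0$. The contribution of $\psi$ vanishes by assumption.

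Given the $W_i$, the projection of $\varepsilon/\sqrt N$ on that space has mean squared norm $O((q+1)/N)=o(1)$. Its norm is a convex $N^{-1/2}$-Lipschitz function of independent bounded variables. It therefore deviates from its median by more than $t$ with probability at most $4e^{-cNt^2}$ (Talagrand, 1995), and so tends to zero almost surely. What remains is $N^{-1}\sum_iv_i\varepsilon_i^2$, which converges to $\Sigma^0(f,f)$. ∎
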